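# Short proofs for two mixed-precision preconditioners for CholeskyQR

Claude

*Autonomous unpublished manuscript*

**Abstract.** CholeskyQR is fast, but an ill-conditioned matrix must be preconditioned before the algorithm can orthogonalize it. Liu and Fasi recently bounded the condition number left by two mixed-precision preconditioners: mpSCQR, which uses a shifted Cholesky factorization, and mpLUCQR, which uses a pivoted LU factorization. We derive both theorems from one elementary lemma that reads the singular values of the computed matrix directly from a residual. No exactly preconditioned matrix is introduced, and neither the inverse nor the condition number of the computed preconditioner is estimated. The floating-point model and the restrictions on the dimensions, the shift, the condition numbers, and the LU factors are the original ones. The constants improve slightly, and for shifts in the prescribed range the matrix computed by mpSCQR turns out to have 2-norm at most one.

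**Keywords:** CholeskyQR, mixed precision, preconditioning, rounding error analysis

## 1. CholeskyQR and the analysis of its preconditioners

Consider $X\in\mathbb R^{m\times n}$ with $m\ge n$ and rank $n$. CholeskyQR orthogonalizes $X$ by computing the Cholesky factor $R$ of $X^\top X$ and setting $Q=XR^{-1}$. Throughout, $\|\cdot\|$ is the 2-norm, $\kappa_2$ is the associated condition number, hats mark computed quantities, and $u\le u_\ell$ are the unit roundoffs of the working and the low precision.

Passing to the Gram matrix squares the condition number, so the factorization can break down once $\kappa_2(X)$ approaches $u^{-1/2}$ [11]. The remedy is to orthogonalize $Q_{\mathrm p}=XR_{\mathrm p}^{-1}$ instead, for a suitable preconditioner $R_{\mathrm p}$. The task of the error analysis is then to bound $\kappa_2(\widehat Q_{\mathrm p})$.

Fukaya et al. [4] take $R_{\mathrm p}$ to be the Cholesky factor of $X^\top X+sI_n$. For $6n^2u\kappa_2(X)\le1$ and $11(mn+n(n+1))u\le s/\|X\|^2\le1/100$, they obtain
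$$
\|\widehat Q_{\mathrm p}\|\le\sqrt3,\qquad
\kappa_2(\widehat Q_{\mathrm p})\le2\sqrt3\,\sqrt{1+s\kappa_2(X)^2/\|X\|^2}.
$$
Fan, Guan, and Qiao [2] use a shift based on the column norms and reduce these constants to $1.62$ and $3.24$. Terao, Ozaki, and Ogita [10] start instead from a pivoted factorization $PX=LU$ and take $R_{\mathrm p}=SU$, where $S$ is the Cholesky factor of $L^\top L$.

Liu and Fasi [7] introduce mixed-precision versions of both methods, called mpSCQR and mpLUCQR, and prove a condition number bound for each [7, Thms. 1 and 2]. Theirs are the only proofs of these two theorems that we know. Like the analyses in [2, 3, 4], they study the exact product $X\widehat R_{\mathrm p}^{-1}$ and treat $\widehat Q_{\mathrm p}$ as a perturbation of it. Much of the work goes into estimating expressions that contain $\widehat R_{\mathrm p}^{-1}$.

We show that this work can be avoided. Section 2 gives the lemma that replaces it and states the two theorems in a slightly sharper form. Section 3 compares the old and new arguments. Appendix A collects the standard rounding error bounds that we use, and Appendices B and C contain the proofs.

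## 2. Bounds for two mixed-precision preconditioners

We use the floating-point model underlying [7]. Rounding is to nearest, and there is no underflow or overflow. The input data and all low-precision numbers are representable in working precision. Products and factorizations are computed by the conventional algorithms, computed Gram matrices are symmetric, and triangular systems are solved by substitution.

### 2.1. A common framework for the two bounds

The residual of a triangular solve is bounded by a multiple of the norm of the computed solution. The next lemma shows that a residual of this form is harmless if $\|Xz\|$ can be compared with $\|Tz\|$ with some room to spare.

**Lemma 1** (Singular values from a residual). *Let $X,Q\in\mathbb R^{m\times n}$, let $T\in\mathbb R^{n\times n}$ be nonsingular, and let $e\ge0$ satisfy*
$$
\|X-QT\|\le e\|Q\|. \tag{1}
$$
*Suppose that there are $a,c>0$ such that, for every unit vector $z$,*
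$$
a\|Tz\|+e\;\le\;c\|Xz\|\;\le\;\|Tz\|-e. \tag{2}
$$
*Then the singular values of $cQ$ lie in $[a,1]$. In particular, $\kappa_2(Q)\le1/a$.*

*Proof.* Since $T$ is nonsingular, some unit vector $z$ satisfies $\|QTz\|=\|Q\|\|Tz\|$. For this vector, (1) and (2) give
$$
\|Xz\|\ge\|Q\|\bigl(\|Tz\|-e\bigr)\ge c\|Q\|\|Xz\|.
$$
As $Xz\ne0$ by (2), we have $c\|Q\|\le1$. Therefore every unit vector $z$ satisfies
$$
c\|QTz\|\ge c\|Xz\|-e\ge a\|Tz\|,
$$
which means that $\sigma_{\min}(cQ)\ge a$. ∎

For $e=0$, this is the familiar principle behind randomized preconditioning [8], and it is applied to $X\widehat R_{\mathrm p}^{-1}$ in [7]. Collecting the terms in $\|Q\|$ on one side is also standard [3, 7]. The difference here is that this is done at a single vector, without multiplying the residual by $T^{-1}$.

### 2.2. Mixed-precision shiftedCholeskyQR (mpSCQR)

> **Algorithm 1: mpSCQR** [7]. Input: $X$ and a shift $s>0$.
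> 1. In precision $u_\ell$, form $G=X^\top X$.
> 2. In precision $u$, form $G+sI_n$ and its Cholesky factor $R_{\mathrm p}$.
> 3. In precision $u$, solve $Q_{\mathrm p}R_{\mathrm p}=X$.

**Theorem 1** (Conditioning after mpSCQR). *Let $\mu=(m+3)nu_\ell+n(n+3)u$ and $\alpha=s/\|X\|^2$, and assume that*
$$
6n^2u\,\kappa_2(X)<1, \tag{3}
$$
$$
11\mu\le\alpha\le\frac1{100}. \tag{4}
$$
*Then Algorithm 1 runs to completion, $\|\widehat Q_{\mathrm p}\|\le1$, and*
$$
\kappa_2(\widehat Q_{\mathrm p})
\le1.25\sqrt{1+1.1\alpha\kappa_2(X)^2}
\le1.4\sqrt{\frac{1+1.1\alpha\kappa_2(X)^2}{1+0.9\alpha}}. \tag{5}
$$
*In particular, if $\alpha=11\mu$ and $\sqrt\mu\,\kappa_2(X)\ge1$, then $\kappa_2(\widehat Q_{\mathrm p})\le5\sqrt\mu\,\kappa_2(X)$.*

*Proof.* See Appendix B. ∎

The assumptions are those of [7, Thm. 1], whose bound is the rightmost expression in (5). The last statement makes its reduction factor $O(\sqrt\mu)$ explicit.

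*Remark 1.* The inequality $\|\widehat Q_{\mathrm p}\|\le1$ has no rounding error term. The shift makes $\|\widehat R_{\mathrm p}z\|$ exceed $\|Xz\|$ in every direction, and under (4) the gap is wider than the error of the triangular solve.

### 2.3. Mixed-precision LU–CholeskyQR (mpLUCQR)

> **Algorithm 2: mpLUCQR** [7]. Input: $X$.
> 1. In precision $u_\ell$, compute a pivoted factorization $PX=LU$ and form $G=L^\top L$.
> 2. In precision $u$, compute the Cholesky factor $S$ of $G$ and form $R_{\mathrm p}=SU$.
> 3. In precision $u$, solve $Q_{\mathrm p}R_{\mathrm p}=X$.

For computed factors $\widehat L$ and $\widehat U$ of rank $n$, Liu and Fasi measure the quality of the factorization by
$$
\chi_{\min}=\min_{z\ne0}\frac{\|Xz\|}{\|\widehat L\widehat Uz\|},\qquad
\chi_{\max}=\max_{z\ne0}\frac{\|Xz\|}{\|\widehat L\widehat Uz\|},\qquad
\rho=\frac{\bigl\||\widehat L||\widehat U|\bigr\|}{\|X\|}.
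$$

**Theorem 2** (Conditioning after mpLUCQR). *Assume that $\widehat L$ and $\widehat U$ have rank $n$ and that*
$$
n(n+1)u\,\kappa_2(\widehat L)^2\le\frac1{64},\qquad
mnu_\ell\,\kappa_2(\widehat L)^2\le\frac1{64}, \tag{6}
$$
$$
\frac{\chi_{\max}}{\chi_{\min}}\le\frac1{64n^2u\,\kappa_2(\widehat L)\kappa_2(\widehat U)}. \tag{7}
$$
*Then the Cholesky factorization in Algorithm 2 runs to completion, $\widehat R_{\mathrm p}$ is nonsingular, and*
$$
\kappa_2(\widehat Q_{\mathrm p})\le\frac{61}{55}\cdot\frac{\chi_{\max}}{\chi_{\min}}
\le1.12\cdot\frac{\chi_{\max}}{\chi_{\min}}. \tag{8}
$$
*If in addition*
$$
\frac{\chi_{\max}}{\chi_{\min}}\le1+\omega\kappa_2(X),\qquad \omega=(n\rho+\sqrt n)u_\ell, \tag{9}
$$
*then $\kappa_2(\widehat Q_{\mathrm p})\le1.12\bigl(1+\omega\kappa_2(X)\bigr)$, which is at most $2.24\,\omega\kappa_2(X)$ when $\omega\kappa_2(X)\ge1$.*

*Proof.* See Appendix C. ∎

*Remark 2.* Theorem 2 contains [7, Thm. 2]. That result assumes (6), (7), and (9), together with $n^2u\kappa_2(\widehat L)\kappa_2(\widehat U)\le1/64$. The last condition forces both factors to have rank $n$. Beyond this it adds nothing to (7), since $\chi_{\max}\ge\chi_{\min}$.

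## 3. Comparison with the existing proofs

Both analyses start from the same componentwise error bounds, and each quotes one standard criterion for the success of the Cholesky factorization. Table 1 lists what is needed after that.

**Table 1.** Ingredients of the proofs. Here $\widehat R=\widehat R_{\mathrm p}$ and $Y=X\widehat R^{-1}$.

| | Liu and Fasi [7] | This paper |
|---|---|---|
| Lemmas | two for mpSCQR, three for mpLUCQR | two, shared |
| Absence of breakdown | trace estimate for an auxiliary matrix (mpSCQR), by analogy (mpLUCQR) | the estimate that also bounds the factorization error |
| Estimated after the Cholesky step, mpSCQR | $\kappa_2(Y)$, $\kappa_2(\widehat R)$, and $\kappa_2(\widehat R)(1+\kappa_2(Y))$ | $e$ and the two sides of (2) |
| Estimated after the Cholesky step, mpLUCQR | $\widehat S^{-1}$, $\widehat R^{-1}$, $\kappa_2(\widehat R)$, $(\widehat R-\widehat S\widehat U)\widehat R^{-1}$, $\widehat U\widehat R^{-1}$, $\widehat L\widehat U\widehat R^{-1}$, and $Y$ | $e$ and the two sides of (2) |
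| Passage from $Y$ to $\widehat Q_{\mathrm p}$ | once for each theorem | not needed |

Two features of Lemma 1 account for the difference.

1. Condition (2) compares $X$ and $T$ at the same vector. A normwise perturbation argument must bound $\kappa_2(\widehat R)$ and $\kappa_2(Y)$ separately and then control their product.
2. The matrix $T$ need not be the one used in the triangular solve. For mpLUCQR we take the exact product $T=\widehat S\widehat U$. The error made in rounding this product becomes one more term in (1), and its effect on $\widehat R^{-1}$ never has to be examined.

Our estimates for the Gram matrix and its Cholesky factor are the usual ones [4, 7, 11]. We prove them below so that no lemma of [7] is assumed.

## 4. Conclusions and future work

Under their original assumptions, the bounds of Liu and Fasi for mpSCQR and mpLUCQR each follow from one estimate for the Cholesky factor and one application of Lemma 1. The shorter argument also lowers the constants.

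Two questions are left open. First, (9) remains an assumption on the low-precision LU factorization, as it is in [7]. Second, we have not treated mpEVDQR, a third preconditioner that is discussed in [7] without a formal theorem. Lemma 1 does not require $T$ to be triangular and may be useful for that method too.

## A. Error bounds for the basic operations

We quote the following results, in which absolute values and inequalities are entrywise.

- **Products** [6]. A product with inner dimension $k$, computed with unit roundoff $v$, satisfies $|\mathrm{fl}(BC)-BC|\le kv|B||C|$.
- **Substitution** [9]. If $R\in\mathbb R^{n\times n}$ is triangular and nonsingular, then solving $QR=X$ row by row gives $|\widehat QR-X|\le nu|\widehat Q||R|$.
- **Cholesky factorization** [9, Thm. 4.4]. If the factorization of $A\in\mathbb R^{n\times n}$ runs to completion, then the computed factor satisfies $|\widehat C^\top\widehat C-A|\le(n+1)u|\widehat C^\top||\widehat C|$.
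- **Demmel's criterion** [1], [5, Thm. 10.7]. Let $A$ be symmetric positive definite, let $D=\operatorname{diag}(a_{ii}^{1/2})$, and let $2(n+1)u<1$. The factorization runs to completion and $\widehat C$ is nonsingular if
$$
\lambda_{\min}(D^{-1}AD^{-1})>\frac{n(n+1)u}{1-2(n+1)u}.
$$

Passing to norms costs a factor $n$. If $|E|\le t|B||C|$ and both $B$ and $C$ have rank at most $n$, then
$$
\|E\|\le t\|B\|_F\|C\|_F\le nt\|B\|\|C\|. \tag{10}
$$

The two facts about the Cholesky factorization can be combined so that a single number controls both breakdown and accuracy.

**Lemma 2** (Cholesky factor of a nearby matrix). *Let $\nu=n(n+1)u\le1/64$. Let $A,H\in\mathbb R^{n\times n}$ be symmetric, with $A$ stored in working precision, and suppose that*
$$
\delta:=\|A-H\|+\tfrac{32}{31}\nu\|A\|<\lambda_{\min}(H).
$$
*Then the Cholesky factorization of $A$ produces a nonsingular $\widehat C$ with $\|\widehat C^\top\widehat C-H\|\le\delta$.*

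*Proof.* We have $\lambda_{\min}(A)\ge\lambda_{\min}(H)-\|A-H\|>\frac{32}{31}\nu\|A\|$. Demmel's criterion therefore applies, because $\lambda_{\min}(D^{-1}AD^{-1})\ge\lambda_{\min}(A)/\|A\|$ and $2(n+1)u\le1/32$. By (10), the error $E=\widehat C^\top\widehat C-A$ satisfies $\|E\|\le\nu\|\widehat C\|^2\le\nu(\|A\|+\|E\|)$. Hence $\|E\|\le\frac{32}{31}\nu\|A\|$, and the triangle inequality concludes the proof. ∎

## B. Proof of Theorem 1

In this appendix and the next, $Q$ and $R$ stand for the computed matrices $\widehat Q_{\mathrm p}$ and $\widehat R_{\mathrm p}$.

*The Cholesky factor.* By (4), $\mu\le1/1100$. Rounding $X$ to low precision and forming its Gram matrix gives
$$
|\widehat G-X^\top X|\le\bigl((1+u_\ell)^2(1+mu_\ell)-1\bigr)|X^\top||X|\le(m+3)u_\ell|X^\top||X|,
$$
so $\|\widehat G-X^\top X\|\le(m+3)nu_\ell\|X\|^2$. The matrix $A=\mathrm{fl}(\widehat G+sI_n)$ differs from $\widehat G+sI_n$ by a diagonal matrix of norm at most $u\|\widehat G+sI_n\|$. Both $A$ and $\widehat G+sI_n$ thus have norm at most $(1+u)(1+\mu+\alpha)\|X\|^2\le1.02\|X\|^2$. For $H=X^\top X+sI_n$, the quantity in Lemma 2 satisfies
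$$
\delta\le\Bigl((m+3)nu_\ell+1.02\bigl(u+\tfrac{32}{31}\nu\bigr)\Bigr)\|X\|^2\le1.1\mu\|X\|^2\le0.1s<\lambda_{\min}(H).
$$
Hence there is no breakdown, $R$ is nonsingular, and every unit vector $z$ satisfies
$$
0.9s\le\|Rz\|^2-\|Xz\|^2\le1.1s. \tag{11}
$$
In particular, $\|R\|\le1.01\|X\|$.

*The preconditioned matrix.* By the bound for substitution and (10), condition (1) holds with $T=R$ and $e=n^2u\|R\|$. We verify (2) with $c=1$. Since $0.9s\ge9.9n^2u\|X\|^2\ge2n^2u\|R\|^2$, the lower bound in (11) gives
$$
\|Rz\|-\|Xz\|\ge\frac{0.9s}{\|Rz\|+\|Xz\|}\ge\frac{0.9s}{2\|R\|}\ge e.
$$
The upper bound in (11) gives $\|Rz\|\le\beta\|Xz\|$, where $\beta=\sqrt{1+1.1\alpha\kappa_2(X)^2}$. By (3), we have $e\le\frac{1.01}{6}\sigma_{\min}(X)\le0.2\|Xz\|$, and so
$$
\|Xz\|-e\ge0.8\|Xz\|\ge\frac{0.8}{\beta}\|Rz\|.
$$
Lemma 1 with $a=0.8/\beta$ yields $\|Q\|\le1$ and $\kappa_2(Q)\le1.25\beta$.

The second inequality in (5) holds because $1.25\sqrt{1.009}<1.4$. Finally, if $\alpha=11\mu$ and $\mu\kappa_2(X)^2\ge1$, then $\beta^2\le13.1\mu\kappa_2(X)^2$, so $1.25\beta\le5\sqrt\mu\,\kappa_2(X)$. ∎

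## C. Proof of Theorem 2

We also drop the hats from $\widehat L$, $\widehat U$, and $\widehat S$, and we set $r=\chi_{\min}/\chi_{\max}\in(0,1]$. By (6), $n^2u\le\nu\le1/64$.

*The Cholesky factor.* By the bound for products, (10), and (6),
$$
\|\widehat G-L^\top L\|\le mnu_\ell\|L\|^2\le\frac{\sigma_{\min}(L)^2}{64},\qquad
\nu\|\widehat G\|\le\frac{65}{64}\nu\|L\|^2\le\frac{65}{64}\cdot\frac{\sigma_{\min}(L)^2}{64}.
$$
Lemma 2 therefore applies to $A=\widehat G$ and $H=L^\top L$, with
$$
\delta\le\Bigl(1+\frac{65}{62}\Bigr)\frac{\sigma_{\min}(L)^2}{64}<\frac{\sigma_{\min}(L)^2}{31}.
$$
Hence there is no breakdown, $S$ is nonsingular, and $\bigl|\|Sy\|^2-\|Ly\|^2\bigr|\le\|Ly\|^2/31$ for all $y$. Since $(59/60)^2<30/31$ and $32/31<(61/60)^2$, it follows that
$$
\tfrac{59}{60}\|Ly\|\le\|Sy\|\le\tfrac{61}{60}\|Ly\|. \tag{12}
$$
The matrix $R=\mathrm{fl}(SU)$ is triangular with diagonal entries $\mathrm{fl}(S_{ii}U_{ii})\ne0$, so it is nonsingular.

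*The preconditioned matrix.* Let $T=SU$ be the exact product. Then $\|R-T\|\le n^2u\|S\|\|U\|$, and so $\|R\|\le\frac{65}{64}\|S\|\|U\|$. Writing $X-QT=(X-QR)+Q(R-T)$ shows that (1) holds with $e=\frac{129}{64}n^2u\|S\|\|U\|$. By (12) and (7),
$$
e\le\frac{129}{64}\cdot\frac{61}{60}\cdot\frac r{64}\,\sigma_{\min}(L)\sigma_{\min}(U)\le\frac{2r}{60}\,\sigma_{\min}(LU).
$$
Let $z$ be a unit vector and let $w=\|LUz\|/60$. The last bound, (12) with $y=Uz$, and the definitions of $\chi_{\min}$ and $\chi_{\max}$ give, for $c=57/(60\chi_{\max})$,
$$
e\le2rw,\qquad 59w\le\|Tz\|\le61w,\qquad 57rw\le c\|Xz\|\le57w.
$$
Consequently,
$$
\frac{55r}{61}\|Tz\|+e\;\le\;57rw\;\le\;c\|Xz\|\;\le\;57w\;\le\;\|Tz\|-e.
$$
This is (2) with $a=55r/61$, and Lemma 1 proves (8). The remaining statements follow by substituting (9) into (8). ∎
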